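\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{prf}{\smallbreak\noindent{\it Proof: }}{\hfill$\Box$\smallbreak}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Limits on the Identification of Stable Limit Cycles\\ via Sample-Wise Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the ``transverse robust identification error'' (TRIE) of Manchester, Tobenkin and Wang can be improved by any other sample-wise bound. The setting is the linearized orbital simulation error along a periodic record, for a model with exponentially stable transverse dynamics. A sample-wise bound is the integral of an arbitrary cost that vanishes where the model fits the data, and it must be valid for all piecewise smooth equation errors. No such bound improves on the TRIE, optimized over quadratic storage functions, by a factor of more than 2.47. If the cost is even in the errors, the factor is at most 1.24 in general and at most 1.09 with three states, and with two states no improvement is possible. The exact constants are found in every dimension. The proof also gives a sharp, dimension-dependent form of Nesterov's $2/\pi$ theorem for stable periodic linear systems with one input. The convex relaxation used to minimize the TRIE admits no such guarantee. We give planar quartic oscillators for which the TRIE can be made zero, while the relaxation, imposed along the whole cycle, is infeasible for every well-posed implicit representation and every unit of time.
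\end{abstract}

\section{Introduction}

Long-term simulation error is the natural measure of the quality of a dynamical model. It is hard to optimize, because it depends on the parameters through the solution of a differential equation. A practical substitute is an upper bound that adds up one cost for each data sample, such as the robust identification error (RIE) of \cite{RIE}. Manchester, Tobenkin and Wang \cite{MTW} adapted the RIE to autonomous oscillations by measuring deviations only across the recorded orbit. They derive their objective in two steps: a dissipation inequality with a quadratic storage function gives the TRIE, and a relaxation makes it convex.

Both steps are conservative. One might hope to do much better with polynomial or Finsler storage functions, or with a cost that does not come from a storage function at all. In this paper we measure what can be gained at each step. For a periodic record, a constant input, and exponentially stable transverse dynamics, the main contributions are:
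\begin{itemize}
\item a lower bound on every sample-wise bound for the linearized orbital simulation error (Definition \ref{def:sw}), equal to an explicit fraction of the optimized TRIE,
\item examples showing that this fraction is sharp in every state dimension,
\item a version of the lower bound for the nonlinear error, when the equation error is small and the cost is evaluated on a thin tube around the cycle,
\item an explicit family of stable planar oscillators that the relaxation of \cite{MTW} rejects in every well-posed implicit representation.
\end{itemize}

\subsection{Bounds on Simulation Error}

The RIE rests on the dissipation inequalities of Willems \cite{Willems}. Its convex relaxation is feasible for every stable linear system, and recovers that system from sufficiently rich noise-free data \cite[Sec. V]{RIE}. The same paper reports that noisy data lead to overly damped models. The stability theory behind the transverse version was developed further in \cite{MS}.

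In discrete time, Lagrangian relaxation gives bounds that are never larger than the RIE \cite{TMM}, and a dedicated algorithm for them is given in \cite{UM}. These bounds take a supremum over whole trajectories, so they are not sample-wise. The cited works compare particular bounds with each other. We are not aware of an earlier lower bound that applies to all sample-wise costs.

\subsection{Semidefinite Relaxation and Rounding}

The maximum of a positive semidefinite quadratic form over a cube is at least $2/\pi$ times its semidefinite relaxation \cite{Rietz,Nesterov}. An example of Grothendieck, built from the uniform measure on a sphere, shows that the constant is sharp \cite{Grothendieck}. Bri\"et, de Oliveira Filho and Vallentin \cite{BOV} improved it for problems with $m$ variables, and their argument applies to any relaxed solution of rank $m$.

Our problem has one variable and one constraint for each instant of time, so rank bounds that count constraints \cite{Pataki} give nothing. We show that rank equal to the number of transverse states suffices. This is similar in spirit to rank bounds in terms of treewidth \cite{LV}. The proof uses the duality between storage functions and covariances, which gives rank one for the $H_\infty$ norm \cite{YG,Bamieh}, and the idea of reproducing a covariance by feedback \cite{HS}.

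We round by applying a function to a random projection, as in \cite{FL}, and analyze the result by Rietz's projection argument \cite{Rietz}. The function switches the equation error off for part of the time, during which a sample-wise bound can charge nothing. This is the source of the new constants.

\subsection{Paper outline}

Section \ref{sec:prob} defines sample-wise bounds, and Section \ref{sec:trie} recalls the TRIE. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:sharp} shows that it is sharp. Section \ref{sec:small} treats nonlinear systems with small equation error, Section \ref{sec:relax} treats the convex relaxation, and Section \ref{sec:conc} concludes. Two appendices contain a duality lemma and the evaluation of the constants.

\section{Problem Statement}\label{sec:prob}

The data record $\{\tilde x(t),\tilde y(t)\}$ is smooth and $T$-periodic, and $\tilde x$ traces an embedded closed curve in $\R^n$, $n\ge2$, once per period with $\dot{\tilde x}\ne0$. The input is constant, as in the theorems of \cite{MTW}, and is omitted. We write $m=n-1$ and denote the average over one period by $\langle\cdot\rangle$. A prime denotes transposition, $|a|_Q^2=a'Qa$, and matrices carry the Frobenius norm.

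\subsection{Model Class and Transverse Dynamics}

Models have the implicit form
\[
\frac{d}{dt}e(x)=f(x),\qquad y=g(x),
\]
where $e,f,g$ are smooth and have Jacobians $E,F,G$. We call the representation {\em well-posed} if $E+E'>0$ everywhere, and consider only such representations. Along the record, the equation errors are $\epsilon_x=f(\tilde x)-E\dot{\tilde x}$ and $\epsilon_y=g(\tilde x)-\tilde y$.

Let $N(t)$ be a smooth periodic $n\times m$ matrix whose columns are an orthonormal basis of the hyperplane orthogonal to $\dot{\tilde x}(t)$, and let $\Pi=NN'$. The linearized deviation $\Delta$ of the simulation from the record obeys
\begin{equation}\label{eq:lin}
\frac{d}{dt}(E\Delta)=F\Delta+\epsilon_x+\sigma E\dot{\tilde x}.
\end{equation}
The scalar $\sigma(t)$ represents the reparametrization of time, and is chosen to keep $\Delta$ in the hyperplane. Put $\Delta=Nz$. Then $\dot z=Az+b$ and the output error is $Cz+d$, where
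\[
A=N'E^{-1}(F-\dot E)N+\dot N'N,\qquad b=N'E^{-1}\epsilon_x,\qquad C=GN,\qquad d=\epsilon_y .
\]

\begin{ass}\label{ass:stable}
The periodic system $\dot z=A(t)z$ is exponentially stable.
\end{ass}

For any error signal $\xi=(\xi_x,\xi_y)$ and horizon $H$, define
\[
J_H(\xi)=\int_0^H|Cz+\xi_y|^2dt,\qquad \dot z=Az+\xi_x,\quad z(0)=0 .
\]
The {\em linearized orbital simulation error} is $J_H(\xi^\star)$, where $\xi^\star=(b,d)$.

\subsection{Sample-Wise Bounds}

\begin{defn}\label{def:sw}
A {\em sample-wise bound} is a Borel function $\ell(t,\xi,\dot\xi,\dots,\xi^{(j)})\in[0,\infty]$, for some $j\ge0$, that is $T$-periodic in $t$ and has two properties:
\begin{enumerate}
\item $\ell(t,0,\dots,0)=0$.
\item There is a constant $c_\ell$ such that, for every $H$ and every piecewise smooth $\xi$,
\[
J_H(\xi)\le c_\ell+\int_0^H\ell(t,\xi(t),\dots,\xi^{(j)}(t))\,dt .
\]
Here $\xi$ may jump, and derivatives are taken between the jumps.
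\end{enumerate}
The bound is {\em even} if $\ell$ is unchanged when $\xi$ and its derivatives all change sign. Its {\em value} is $\val(\ell)=\langle\ell(t,\xi^\star,\dot\xi^\star,\dots)\rangle$.
\end{defn}

The first property says that an exact fit costs nothing. No convexity or computability is required, and $\ell$ may be designed with full knowledge of the model and the record.

For example, let $V(t,z)\ge0$ be periodic and continuously differentiable, with $V(t,0)=0$. Then
\begin{equation}\label{eq:genV}
\ell(t,\xi)=\sup_z\left\{\partial_tV+\partial_zV\,(Az+\xi_x)+|Cz+\xi_y|^2\right\}
\end{equation}
is a sample-wise bound whenever it vanishes at $\xi=0$. It is even if $V$ is even in $z$.

The problem is to find how small $\val(\ell)$ can be.

\section{Transverse Robust Identification Error}\label{sec:trie}

With a quadratic storage function $V=z'P(t)z$, the cost \eqref{eq:genV} at $\xi^\star$ is
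\[
r_P(t)=\sup_z\left\{z'(\dot P+PA+A'P)z+2z'Pb+|Cz+d|^2\right\}.
\]

\begin{defn}
The {\em optimized TRIE} is $\cR=\inf_P\langle r_P\rangle$, where $P$ ranges over smooth, periodic, positive-definite matrix functions.
\end{defn}

Under Assumption \ref{ass:stable}, the periodic solution of $\dot P+PA+A'P=-C'C-I$ shows that $\cR$ is finite. If $\langle r_P\rangle<\infty$, homogeneity and integration give
\begin{equation}\label{eq:diss}
J_H(s\xi^\star)\le\int_0^Hr_P\,s^2dt
\end{equation}
for every bounded measurable scalar signal $s$.

\begin{rem}\label{rem:term}
The storage function of \cite{MTW} is $|E\Pi\Delta|_Q^2$ on the hyperplane, which corresponds to $P=N'E'QEN$. The integrand printed there is
\begin{equation}\label{eq:printed}
\sup_{\Delta\perp\dot{\tilde x}}\left\{2\Delta'E'Q\big((F+E\dot\Pi)\Delta+\epsilon_x\big)+|G\Delta+\epsilon_y|^2\right\}.
\end{equation}
Its first term differs from the derivative of the storage function along \eqref{eq:lin} by
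\[
2\Delta'E'QE(I-\Pi)E^{-1}\big((F-\dot E)\Delta+\epsilon_x\big).
\]
We use the derivative itself to define $\cR$. The difference vanishes when $\dot{\tilde x}$ is an eigenvector of $E'QE$. It is zero in Proposition \ref{prop:attain} and Theorem \ref{thm:relax}, the two places where we use the printed formulas.
\end{rem}

\section{A Lower Bound for All Sample-Wise Costs}\label{sec:lower}

\subsection{Rank Reduction}

Let $H$ be a multiple of $T$. By \eqref{eq:diss}, any scalar signals $v_1,v_2,\dots$ with $\sum_iv_i(t)^2\le1$ satisfy
\begin{equation}\label{eq:weak}
\sum_iJ_H(v_i\xi^\star)\le H\cR .
\end{equation}
The next lemma says that $m$ signals are enough to reach this bound, up to a constant.

\begin{lem}\label{lem:rank}
Suppose Assumption \ref{ass:stable} holds. There is a constant $c$ such that, for every multiple $H$ of $T$, some piecewise constant $v:[0,H]\to\R^m$ with $|v(t)|=1$ satisfies
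\[
\sum_{i=1}^mJ_H(v_i\xi^\star)\ge H\cR-c .
\]
\end{lem}

\begin{prf}
Lemma \ref{lem:dual} in the appendix gives a periodic, absolutely continuous, symmetric matrix $X$ and a periodic bounded vector $k$ such that
\begin{align}
&\dot X=AX+XA'+bk'+kb',\qquad kk'\le X\quad\text{almost everywhere},\label{eq:cov}\\
&\langle\tr(CXC')+2d'Ck+|d|^2\rangle\ge\cR .\label{eq:covcost}
\end{align}
Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put $Y=X+\Phi\Phi'$. Then $Y$ is positive definite, is bounded on $[0,\infty)$, and also satisfies \eqref{eq:cov}.

Let $\bar A=A+bk'Y^{-1}$, and define an $m\times m$ matrix $Z$ by
\[
\dot Z=\bar AZ,\qquad Z(0)=Y(0)^{1/2}.
\]
Both $Y$ and $ZZ'$ solve the linear equation $\dot Y=\bar AY+Y\bar A'$, with the same initial value. Hence $ZZ'=Y$. The vector $\bar v=Z'Y^{-1}k$ therefore satisfies
\[
|\bar v|^2=k'Y^{-1}k\le1,\qquad Z\bar v=k,\qquad \dot Z=AZ+b\bar v'.
\]
Write
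\[
I_H(Z,v)=\int_0^H\left(|CZ|^2+2d'CZv+|d|^2\right)dt .
\]
By \eqref{eq:covcost} and $Y\ge X$, we have $I_H(Z,\bar v)\ge H\cR$.

For any $v$, let $Z_v$ solve $\dot Z_v=AZ_v+bv'$ from zero. Then $Z_{\bar v}=Z-\Phi Z(0)$. Since $Z$ is bounded and $\Phi$ decays exponentially, $I_H(Z_{\bar v},\bar v)\ge H\cR-c_1$ with $c_1$ independent of $H$.

It remains to replace $\bar v$ by a unit vector. Divide $[0,H]$ into $j$ equal cells. On each cell, write the mean of $\bar v$ as $\rho a$ with $|a|=1$ and $0\le\rho\le1$. Let $v^j=a$ on the first fraction $(1+\rho)/2$ of the cell and $v^j=-a$ on the rest. As $j\to\infty$, $\int_0^t(v^j-\bar v)\to0$ uniformly. So $v^j\to\bar v$ weakly and $Z_{v^j}\to Z_{\bar v}$ uniformly, which gives $I_H(Z_{v^j},v^j)\to I_H(Z_{\bar v},\bar v)$. Finally, when $|v|=1$,
\[
I_H(Z_v,v)=\int_0^H|CZ_v+dv'|^2dt=\sum_{i=1}^mJ_H(v_i\xi^\star).
\]
Take $v=v^j$ with $j$ large, and $c=c_1+1$.
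\end{prf}

\subsection{The Lower Bound}

\begin{defn}
Let $\omega$ be uniformly distributed on the unit sphere of $\R^m$, so that $\omega=\pm1$ if $m=1$. For $\theta\ge0$ put
\[
p(\theta)=\mathbf P(|\omega_1|>\theta),\qquad \mu(\theta)=\Ex\big[|\omega_1|\,\mathbf 1\{|\omega_1|>\theta\}\big],
\]
and define
\[
\kappa_m=\max_{0\le\theta<1}\frac{m\,\mu(\theta)^2}{p(\theta)},\qquad \gamma_m=m\,\mu(0)^2 .
\]
\end{defn}

The appendix shows that $\kappa_m>0.8098$ for every $m$, and gives the following values.
\[
\begin{array}{c|cccc}
\text{number of states } n&2&3&4&n\to\infty\\\hline
\kappa_{n-1}&1&0.9226\ldots&8/9&0.8098\ldots\\
\gamma_{n-1}&1&8/\pi^2&3/4&2/\pi
\end{array}
\]
We also consider the worst mean-square error under modulation of the equation error,
\[
\cW=\limsup_{H\to\infty}\ \sup_{|s(t)|\le1}\frac{J_H(s\xi^\star)}{H}.
\]
This is the squared peak-to-RMS gain of the single-input system $(A,b,C,d)$.

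\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass:stable} holds. Then:
\begin{enumerate}
\item[(a)] every sample-wise bound has $\val(\ell)\ge\frac12\kappa_m\cR$,
\item[(b)] every even sample-wise bound has $\val(\ell)\ge\kappa_m\cR$,
\item[(c)] $\gamma_m\cR\le\cW\le\cR$.
\end{enumerate}
\end{thm}

\begin{prf}
Take $v$ from Lemma \ref{lem:rank}. For a measurable function $\psi$ with values in $\{-1,0,1\}$, consider the random piecewise constant signal $s(t)=\psi(\omega'v(t))$. Since $|v(t)|=1$, rotational symmetry gives, for every $t$,
\[
\mathbf P(s(t)\ne0)=\Ex|\psi(\omega_1)|,\qquad \Ex[\omega\,s(t)]=\hat\psi\,v(t),
\]
where $\hat\psi=\Ex[\omega_1\psi(\omega_1)]$.

We can write $J_H(s\xi^\star)=\|\mathcal Ls\|^2$, where $\mathcal L$ is a linear map into $L^2(0,H)$. The random variables $\sqrt m\,\omega_i$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:round}
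\Ex J_H(s\xi^\star)\ge m\sum_i\|\mathcal L\,\Ex[\omega_is]\|^2
=m\hat\psi^2\sum_iJ_H(v_i\xi^\star)\ge m\hat\psi^2(H\cR-c).
\end{equation}

Suppose that $\psi$ takes only the values $0$ and $1$, or that $\ell$ is even. Then the cost of the signal $s\xi^\star$ is zero where $s=0$, and equals the cost of $\xi^\star$ elsewhere. Taking expectations in Definition \ref{def:sw},
\[
\Ex J_H(s\xi^\star)\le c_\ell+H\val(\ell)\,\Ex|\psi(\omega_1)| .
\]
Combine this with \eqref{eq:round} and let $H\to\infty$:
\[
\val(\ell)\ge\frac{m\hat\psi^2}{\Ex|\psi(\omega_1)|}\,\cR .
\]

Let $\theta$ attain the maximum defining $\kappa_m$. For (a), take $\psi(x)=\mathbf 1\{x>\theta\}$, for which $\hat\psi=\mu(\theta)/2$ and $\Ex|\psi|=p(\theta)/2$. For (b), take $\psi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>\theta\}$, for which $\hat\psi=\mu(\theta)$ and $\Ex|\psi|=p(\theta)$. The lower bound in (c) is \eqref{eq:round} with $\psi=\operatorname{sign}$, and the upper bound follows from \eqref{eq:diss}.
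\end{prf}

\begin{rem}
The neuron models in \cite{MTW} have three states. In that dimension, no even storage function of any degree lowers the bound \eqref{eq:genV} by more than $7.8\%$ below the best quadratic one. With two states, quadratic storage is optimal among all even sample-wise bounds, and $\cR=\cW$.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} does not restrict bounds that couple different times, such as those of \cite{TMM}. It also does not restrict bounds that are valid only for errors without jumps. Periodicity is inessential: Remark \ref{rem:finite} covers a general record on a finite interval.
\end{rem}

\section{Sharpness of the Constants}\label{sec:sharp}

Near the record we use coordinates $x=\tilde x(\phi)+N(\phi)z$. Any smooth periodic $(A,b,C,d)$ comes from a model: take $e(x)=x$ and, near the record,
\[
f=\dot{\tilde x}+N\big(b+(A-\dot N'N)z\big),\qquad g=\tilde y+d+Cz,
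\]
with the coefficients evaluated at $\phi$. Scaling $(b,d)$ does not change the ratios studied below. Under Assumption \ref{ass:stable} we may therefore take the errors so small that the model has an exponentially stable limit cycle near the record.

The extremal example is a dynamical form of Grothendieck's. The cycle is weakly attracting, and the equation error sweeps evenly over all transverse directions.

\begin{thm}\label{thm:sharp}
For every $n\ge2$, every record with $n-1$ outputs, and every $\varepsilon>0$, there is a model satisfying Assumption \ref{ass:stable} with $\cR>0$, together with sample-wise bounds $\ell_1$ and $\ell_2$, the second of them even, such that
\[
\val(\ell_1)\le(\tfrac12\kappa_m+\varepsilon)\cR,\qquad
\val(\ell_2)\le(\kappa_m+\varepsilon)\cR,\qquad
\cW\le(\gamma_m+\varepsilon)\cR .
\]
Both bounds are finite, convex in $\xi$, and independent of the derivatives of $\xi$.
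\end{thm}

\begin{prf}
Take $A=-\lambda I$, $C=I$, $d=0$, and a smooth periodic $b$ with $|b|\le1$. Let $\nu_t$ be the distribution of $b(t-\tau)$ when $\tau$ has density $\lambda e^{-\lambda\tau}$ on $[0,\infty)$. As $\lambda\to0$, $\nu_t$ tends to the distribution of $b$ over one period, uniformly in $t$. We can choose $b$ to spend nearly all its time on a fine net of the sphere, in suitable proportions. So for any $\varepsilon_1>0$ we can arrange that
\begin{equation}\label{eq:equi}
\left|\int\varphi\,d\nu_t-\Ex\varphi(\omega)\right|\le\varepsilon_1
\end{equation}
for all $t$ and all $1$-Lipschitz functions $\varphi$ on the unit ball. The response to $s\xi^\star$, with $s=0$ at negative times, is
\begin{equation}\label{eq:resp}
\lambda z(t)=\int_0^\infty\lambda e^{-\lambda\tau}s(t-\tau)\,b(t-\tau)\,d\tau .
\end{equation}

1) {\em Estimates for $\cR$ and $\cW$.} Take $v=b$ in \eqref{eq:weak}. By \eqref{eq:equi} and \eqref{eq:resp}, $\lambda Z_v(t)=I/m+O(\varepsilon_1)+O(e^{-\lambda t})$, with constants depending only on $m$. Thus
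\begin{equation}\label{eq:Rlow}
\lambda^2\cR\ge1/m-O(\varepsilon_1).
\end{equation}
If $|s|\le1$, then $\lambda|z(t)|\le\max_{|a|=1}\int|a'u|\,d\nu_t(u)\le\mu(0)+\varepsilon_1$. Hence $\lambda^2\cW\le(\mu(0)+\varepsilon_1)^2$, which proves the claim about $\cW$.

2) {\em A bound for modulated errors.} We treat two cases together:
\[
\mathcal I=[0,1],\ \ c_0=\frac{\kappa_m}{2m},\qquad\text{or}\qquad \mathcal I=[-1,1],\ \ c_0=\frac{\kappa_m}{m}.
\]
For $a\in\R^m$ and $c>0$, let $\varphi_{c,a}(u)=\max_{s\in\mathcal I}(2s\,a'u-c|s|)$. For $a\ne0$ put $\theta=c_0/(2|a|)$. In the first case $\mu(\theta)^2\le2c_0p(\theta)$, so
\[
\Ex\varphi_{c_0,a}(\omega)=|a|\mu(\theta)-\tfrac12c_0p(\theta)\le|a|\mu(\theta)-\tfrac14\mu(\theta)^2\le|a|^2 .
\]
In the second case $\mu(\theta)^2\le c_0p(\theta)$, so
\[
\Ex\varphi_{c_0,a}(\omega)=2|a|\mu(\theta)-c_0p(\theta)\le2|a|\mu(\theta)-\mu(\theta)^2\le|a|^2 .
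\]

Fix $\varepsilon_2>0$ and let $c=(1+\varepsilon_2)c_0$. By scaling, $\Ex\varphi_{c,a}(\omega)\le|a|^2/(1+\varepsilon_2)$. If $|a|\le c/2$, then $\varphi_{c,a}$ vanishes on the unit ball. If $c/2\le|a|\le1$, it is $2$-Lipschitz and \eqref{eq:equi} applies. For $\varepsilon_1$ small enough in terms of $\varepsilon_2$, we conclude that
\[
\int\varphi_{c,a}\,d\nu_t\le|a|^2\qquad\text{for all $t$ and all }|a|\le1 .
\]
Let $s$ take values in $\mathcal I$, and put $a=\lambda z(t)$, which has norm at most one. By \eqref{eq:resp},
\[
2|a|^2-c\int_0^\infty\lambda e^{-\lambda\tau}|s(t-\tau)|\,d\tau\le\int\varphi_{c,a}\,d\nu_t\le|a|^2 .
\]
Rearranging and integrating over $t$ gives
\begin{equation}\label{eq:L1}
J_H(s\xi^\star)\le\frac{c}{\lambda^2}\int_0^H|s|\,dt .
\end{equation}

3) {\em Extension to all errors.} Every signal satisfies $J_H(\xi)\le\Gamma\int_0^H|\xi|^2dt$ with $\Gamma=1+\lambda^{-2}$. Define
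\[
\ell(t,\xi)=\min_{s\in\mathcal I}\left\{(1+\varepsilon_2)\frac{c|s|}{\lambda^2}+(1+\varepsilon_2^{-1})\,\Gamma\,|\xi-s\xi^\star(t)|^2\right\}.
\]
This function is finite and convex in $\xi$, and vanishes at $\xi=0$. It is even when $\mathcal I=[-1,1]$. Given a signal $\xi$, let $s(t)$ be the minimizer, which is unique and measurable. By \eqref{eq:L1},
\[
J_H(\xi)\le(1+\varepsilon_2)J_H(s\xi^\star)+(1+\varepsilon_2^{-1})J_H(\xi-s\xi^\star)\le\int_0^H\ell(t,\xi)\,dt .
\]
So $\ell$ is a sample-wise bound. The choice $s=1$ shows that $\val(\ell)\le(1+\varepsilon_2)^2c_0/\lambda^2$. Compare this with \eqref{eq:Rlow}, and take first $\varepsilon_2$ and then $\varepsilon_1$ small.
\end{prf}

\begin{rem}\label{rem:gap}
All sample-wise bounds can be far from the error they bound. Take $n=3$, $T=2\pi$ and $b=(\cos t,\sin t)'$ in this example. The long-run mean error is $1/(1+\lambda^2)$. For $v=b$, the long-run mean of $Z_v$ is $I/(2\lambda)$, so $\cR\ge1/(2\lambda^2)$ by \eqref{eq:weak}. Theorem \ref{thm:main} then shows that every sample-wise bound overestimates the error by a factor of at least $0.23/\lambda^2$. This penalty on weak damping cannot be removed by a different choice of sample-wise cost.
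\end{rem}

\section{Nonlinear Systems with Small Equation Error}\label{sec:small}

In this section $\tilde x$ is an exponentially stable limit cycle of $\dot x=a(x)$, $y=g(x)$. We compare this system with a smooth perturbation
\begin{equation}\label{eq:pert}
\dot x=a(x)+\delta a_1(x),\qquad y=g(x)+\delta g_1(x).
\end{equation}
Let $\cR_0$ be the optimized TRIE computed from the transverse linearization $(A,C)$ of the first system, with $b=N'a_1(\tilde x)$ and $d=g_1(\tilde x)$.

\subsection{Nonlinear Orbital Simulation Error}

Here $(a,g)$ is the model and \eqref{eq:pert} is the true system. Fix a small tube around the cycle. Call a piecewise smooth record $(x(t),y(t))$ {\em admissible} if $x$ is continuous, starts at $\tilde x(0)$, stays in the tube, and has increasing phase $\phi(t)$. The model simulation from the same initial state is $\tilde x$. We match phases on the hyperplanes orthogonal to the model's cycle, so the orbital simulation error is
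\[
\mathfrak E=\int|y(t)-g(\tilde x(\phi(t)))|^2dt .
\]

\begin{thm}\label{thm:nonlin}
There is a constant $K$ such that the following holds for all small $\delta>0$. Let $\ell(x,\dot x,y)\ge0$ be a Borel cost, possibly depending on $\delta$, with $\ell(x,a(x),g(x))=0$. Suppose $\mathfrak E\le c_\ell+\int\ell\,dt$ for all admissible records. If a continuous periodic function $q(\phi)$ bounds the cost of every sample of \eqref{eq:pert} with phase $\phi$ and $|z|\le K\delta$, then
\[
\langle q\rangle\ge\tfrac12\kappa_m\cR_0\,\delta^2-K\delta^3 .
\]
\end{thm}

\begin{prf}
Let $s(\phi)\in\{0,1\}$ be piecewise constant on $[0,H]$. Form a record that follows the true system while $s=1$ and the model while $s=0$. Along it,
\[
\dot\phi=1+O(|z|+\delta),\qquad \frac{dz}{d\phi}=Az+\delta sb+O(|z|^2+\delta^2).
\]
Let $z_s$ be the linear response to $sb$. By exponential stability and variation of constants, $z=O(\delta)$ and $z=\delta z_s+O(\delta^2)$, uniformly in $s$ and $H$. The record is therefore admissible, and for $K$ large enough,
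\[
\mathfrak E=\delta^2J_H(s\xi^\star)+O(\delta^3H),\qquad \int\ell\,dt\le(1+O(\delta))\int_0^Hs\,q\,d\phi .
\]
Take the random signal $s$ used for Theorem \ref{thm:main}(a). By \eqref{eq:round},
\[
c_\ell+(1+O(\delta))\frac{p(\theta)}2H\langle q\rangle\ge\delta^2\frac{m\mu(\theta)^2}4(H\cR_0-c)-O(\delta^3H).
\]
Divide by $H$, let $H\to\infty$, and enlarge $K$ if necessary.
\end{prf}

\subsection{Attaining the Optimized TRIE}

We now exchange the roles: the record is $(\tilde x,g(\tilde x))$, and \eqref{eq:pert} is the model. For any $e$, it has the implicit representation $f=E(a+\delta a_1)$. We show that the freedom in $e$ is enough to reach $\cR_0$, to leading order in $\delta$.

This can also be done with a convex cost. Impose the linear constraints $E=E'$ and $\Pi E\dot{\tilde x}=0$ along the record. Differentiating $\Delta'E\Delta$ along \eqref{eq:lin} shows that, for $P=N'EN$,
\begin{equation}\label{eq:convex}
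r_P(t)=\sup_{\Delta\perp\dot{\tilde x}}\left\{\Delta'(2F-\dot E)\Delta+2\Delta'\epsilon_x+|G\Delta+\epsilon_y|^2\right\}.
\end{equation}
The right-hand side is jointly convex in $(e,f,g)$.

\begin{prop}\label{prop:attain}
For every $\varepsilon>0$ there are a smooth $e$, with $E+E'\ge I$ on $\R^n$, and a matrix $Q>0$ such that \eqref{eq:printed} has average at most $(\cR_0+\varepsilon)\delta^2$ for all small $\delta\ge0$. The same bound holds for \eqref{eq:convex}, for some well-posed $e$ that satisfies the linear constraints.
\end{prop}

\begin{prf}
Since $r_P$ is convex in $P$, we can mix a nearly optimal $P$ with the Lyapunov solution of Section \ref{sec:trie}. This gives $P$ with $\langle r_P\rangle<\cR_0+\varepsilon$ and $\dot P+PA+A'P+C'C<0$.

For a smooth periodic $S(\phi)>0$, define
\[
e(x)=x+\chi(|z|)\,N(\phi)(S(\phi)-I)z .
\]
Here $0\le\chi\le1$, $\chi=1$ near zero, $\chi(\rho)=0$ for $\rho\ge\rho_0$, and $|\rho\,d\chi/d\rho|\le\rho_0$. A slowly varying function of $\log\rho$ has these properties. The Jacobian is
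\[
E=(1-\chi)I+\chi\,(I-\Pi+NSN')+O(\rho_0),
\]
so $E+E'$ is uniformly positive definite for small $\rho_0$. On the record, $E=I-\Pi+NSN'$ exactly.

Take $S=P^{1/2}$ and $Q=I$ for \eqref{eq:printed}, and $S=P$ for \eqref{eq:convex}. In the first case the term in Remark \ref{rem:term} is zero. In both cases the cost is therefore $r_P$, computed for the perturbed model. That model has errors $\delta(b,d)$, and its transverse matrices tend to $A$ and $C$ as $\delta\to0$. Because the inequality for $P$ is strict, the cost is continuous in these matrices and quadratic in the errors. This gives the bound. Finally, multiplying $e$ by a large constant and dividing $Q$ by its square achieves $E+E'\ge I$ without changing \eqref{eq:printed}.
\end{prf}

\section{On the Feasibility of the Convex Relaxation}\label{sec:relax}

The objective actually minimized in \cite{MTW} is the integral, or a sampled sum, of
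\begin{equation}\label{eq:relax}
\hat r(t)=\sup_{\Delta\perp\dot{\tilde x}}\left\{\tfrac12|\Delta^+|_Q^2+\tfrac12|\Delta|^2_{Q^{-1}}-\Delta'\Delta^-+|G\Delta+\epsilon_y|^2\right\},
\end{equation}
where
\[
\Delta^\pm=E\Delta\pm h\big((F+E\dot\Pi)\Delta+\epsilon_x\big)
\]
and $h=1$. We allow any $h>0$, which amounts to changing the unit of time.

With $x^\perp=(-x_2,x_1)'$, consider the planar system
\begin{equation}\label{eq:example}
\dot x=a(x)=\tfrac12(3-|x|^2)\,x^\perp-\tfrac12(\lambda+\beta x_2)(|x|^2-1)\,x .
\end{equation}
It has the periodic solution $\tilde x=(\cos t,\sin t)'$, and we take $N=\tilde x$. On this cycle the Jacobian $Da$ satisfies
\begin{equation}\label{eq:radial}
Da\,N=-(\lambda+\beta\sin t)N .
\end{equation}
The cycle is thus exponentially stable for all $\lambda>0$, with multiplier $e^{-2\pi\lambda}$. Take the system as its own model, with any smooth output. By Proposition \ref{prop:attain} with $\delta=0$, some representation makes \eqref{eq:printed} identically zero.

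\begin{thm}\label{thm:relax}
For every $\beta>0$ there is $\lambda_0>0$ with the following property. If $0<\lambda<\lambda_0$, then $\int_0^{2\pi}\hat r\,dt=\infty$ for every well-posed representation $(e,f=Ea)$ of \eqref{eq:example}, every $Q>0$, and every $h>0$.
\end{thm}

\begin{prf}
Suppose the integral is finite. By continuity, the quadratic part of \eqref{eq:relax} is then nonpositive at every $t$.

Put $\rho(t)=e^{-\lambda t+\beta\cos t}$ and $\Delta=\rho N$. By \eqref{eq:radial} and $\dot\Pi N=\dot N$, we have $\dot\Delta=(Da+\dot\Pi)\Delta$. On the cycle $F=E\,Da+\dot E$, so
\[
(F+E\dot\Pi)\Delta=\frac{d}{dt}(E\Delta).
\]
Let $\zeta=Q^{1/2}E\Delta$ and $w=Q^{-1/2}\Delta$. Dropping the output term gives $|\zeta+h\dot\zeta|^2+|w|^2-2w'(\zeta-h\dot\zeta)\le0$, that is,
\begin{equation}\label{eq:track}
|\zeta-h\dot\zeta-w|^2\le-2h\frac{d}{dt}|\zeta|^2 .
\end{equation}
Also $\zeta'w=\Delta'E\Delta>0$ and $\zeta(2\pi)=e^{-2\pi\lambda}\zeta(0)$.

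Scale $\zeta$ and $w$ by a common positive factor so that $|\zeta(0)|=1$. By \eqref{eq:track}, $e^{-2\pi\lambda}\le|\zeta|\le1$ on $[0,2\pi]$. Let $\alpha=1/(1+h)$, and write $\alpha w=\rho LN$ with $L$ a constant invertible matrix. Since $2h\alpha^2\le1/2$, integration of \eqref{eq:track} gives
\begin{equation}\label{eq:limit}
\alpha\zeta-(1-\alpha)\dot\zeta=\rho LN+\eta,\qquad \int_0^{2\pi}|\eta|^2dt\le2\pi\lambda .
\end{equation}

Suppose now that such data exist for a sequence $\lambda\to0$. Multiply \eqref{eq:limit} on the right by $N'/\rho$ and integrate by parts. Since $\int_0^{2\pi}NN'dt=\pi I$, this shows that $L$ is bounded. Pass to a subsequence with $\alpha\to\alpha_0\in[0,1]$ and $L\to L_0$, and put
\[
w_0(t)=e^{\beta\cos t}L_0N(t).
\]
If $\alpha_0<1$, then $\dot\zeta$ is bounded in $L^2$. A further subsequence then converges uniformly to some $\zeta_0$ with
\begin{equation}\label{eq:zeta0}
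|\zeta_0|=1,\qquad \zeta_0(2\pi)=\zeta_0(0),\qquad \alpha_0\zeta_0-(1-\alpha_0)\dot\zeta_0=w_0 .
\end{equation}
There are three cases.

1) $\alpha_0=1$, so $h\to0$. Solving \eqref{eq:limit} backwards gives
\[
\zeta(t)=e^{-(2\pi-t)/h}\zeta(2\pi)+\frac1{\alpha h}\int_t^{2\pi}e^{-(\tau-t)/h}(\rho LN+\eta)(\tau)\,d\tau .
\]
The kernel is an approximate identity, so $\zeta\to w_0$ in $L^2$. Hence $|w_0|\equiv1$. This contradicts $|w_0(0)|=e^{2\beta}|w_0(\pi)|$.

2) $\alpha_0=0$. By \eqref{eq:zeta0}, $w_0$ has mean zero. The vector $\int_0^{2\pi}e^{\beta\cos t}N\,dt$ is nonzero, so $L_0$ has rank at most one. Thus $\zeta_0$ moves on a line as well as on the unit circle, and must be constant. For each member of the sequence, $L$ is invertible, so $w(t)$ is a positive multiple of $-\zeta_0$ at some time $t$. At that time $\zeta'w>0$ gives $\zeta(t)'\zeta_0<0$. This contradicts uniform convergence.

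3) $0<\alpha_0<1$. The differential equation in \eqref{eq:zeta0} has constant coefficients and an entire forcing term, so $\zeta_0$ extends to an entire function of $t$. The identity $\zeta_0'\zeta_0=1$, with no complex conjugation, holds on all of $\mathbb C$. Differentiating it and using the equation gives
\[
\zeta_0(t)'w_0(t)=\alpha_0\qquad\text{for all }t\in\mathbb C .
\]
On the ray $t=\pi+iy$, $y\ge0$, we have $|w_0|=O(e^{y-\beta\cosh y})$ and
\[
\frac{d\zeta_0}{dy}=\frac{i}{1-\alpha_0}(\alpha_0\zeta_0-w_0).
\]
The homogeneous part of this equation preserves the Hermitian norm, and the forcing is integrable. So $\zeta_0$ is bounded on the ray, and $\zeta_0'w_0\to0$. This contradicts $\alpha_0>0$.
\end{prf}

\begin{rem}
The obstruction comes from the variation of the contraction rate around the cycle, however slight. When $\beta=0$, identify $\R^2$ with $\mathbb C$ and take $Q=I$ and $e(x)=x/(1+h\lambda-ih)$. The left side of \eqref{eq:track} is then zero and the right side is positive. After multiplying $e$ and $Q^{-1}$ by a large constant, the relaxation is feasible for every $\lambda>0$.
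\end{rem}

\section{Conclusions}\label{sec:conc}

For linearized orbital simulation error, the dissipation step of \cite{MTW} is close to optimal among sample-wise bounds. With $n$ states, the largest possible improvement on the optimized TRIE is a factor of $2/\kappa_{n-1}<2.47$, and it is $1/\kappa_{n-1}<1.24$ for even costs. The much larger gap in Remark \ref{rem:gap} can be closed only by a bound outside this class.

The relaxation step behaves differently. It can exclude a stable oscillator altogether, although the convex cost \eqref{eq:convex} reaches the optimized TRIE to leading order in the equation error.

Theorem \ref{thm:relax} does not estimate $\lambda_0$. It would be useful to know the least damping that the relaxation can certify for a given orbit, and to find the analogue of Theorem \ref{thm:nonlin} for large equation errors.

\appendix

\subsection{A Duality Lemma}

We use the Lagrange multiplier theorem in the following form \cite[Sec. 8.3]{Luenberger}. Let $\varphi$ be a linear functional on a vector space, and let $M$ be an affine map into a normed space ordered by a convex cone. Suppose $-M(x)$ lies in the interior of the cone for some $x$, and $\varphi_0=\inf\{\varphi(x):M(x)\le0\}$ is finite. Then there is a positive continuous functional $W$ with $\varphi(x)+W(M(x))\ge\varphi_0$ for all $x$.

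\begin{lem}\label{lem:dual}
Under Assumption \ref{ass:stable}, there are a periodic, absolutely continuous, symmetric $X$ and a periodic bounded measurable $k$ that satisfy \eqref{eq:cov} and \eqref{eq:covcost}.
\end{lem}

\begin{prf}
Minimize $\int_0^Tq\,dt$ over smooth periodic $P=P'$ and $q$, subject to
\[
M(P,q)=\begin{bmatrix}\dot P+PA+A'P+C'C&Pb+C'd\\ b'P+d'C&|d|^2-q\end{bmatrix}\le0 .
\]
We regard $M$ as a map into the continuous periodic symmetric matrix functions. The Lyapunov solution of Section \ref{sec:trie}, with a large constant $q$, is strictly feasible. At any strictly feasible point, stability implies $P>0$, and the matrix inequality implies $q\ge r_P$. Every feasible point is a limit of strictly feasible ones, so the infimum is at least $T\cR$.

By the multiplier theorem and the Riesz representation theorem, there is a positive semidefinite matrix measure
\[
W=\begin{bmatrix}X&k\\k'&\nu\end{bmatrix}
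\]
on $\R/T\mathbb Z$ such that, for all $P$ and $q$,
\begin{equation}\label{eq:lagr}
\int_0^Tq\,dt+\int\tr\big(M(P,q)\,dW\big)\ge T\cR .
\end{equation}
The left side is affine in $(P,q)$ and bounded below, so its linear part vanishes. The terms in $q$ show that $\nu$ is Lebesgue measure. The terms in $P$ show that $\dot X=AX+XA'+bk'+kb'$ in the sense of distributions.

On a set of Lebesgue measure zero, $W$ is positive semidefinite with a zero corner, so $k$ vanishes there. Hence $k$ has an integrable density. Since $\dot X$ is a finite measure, $X$ is a function of bounded variation. The right side of the differential equation is then integrable, so $X$ is absolutely continuous. Positivity of the density of $W$ gives $kk'\le X$ almost everywhere, and so $k$ is bounded. Setting $P=0$ and $q=0$ in \eqref{eq:lagr} gives \eqref{eq:covcost}.
\end{prf}

\begin{rem}\label{rem:finite}
Let the coefficients be smooth on a fixed interval $[0,T]$, with no periodicity or stability. Define $\cR$ using all smooth $P>0$ on $[0,T]$, and take $H=T$ and $c_\ell=0$ in Definition \ref{def:sw}. Then parts (a) and (b) of Theorem \ref{thm:main} still hold.

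To see this, repeat the proof above with the constraint $P(T)=0$. The Lyapunov equation is now solved backwards. A strictly feasible $P$ is positive semidefinite, and stays feasible when a small positive multiple of $I$ is added. Since $\dot P(0)$, $\dot P(T)$ and $P(0)$ are free, $X$ has no atoms at the endpoints and $X(0)=0$. In Lemma \ref{lem:rank}, take $Y=X+\delta^2\Phi\Phi'$. Then $Z(0)=\delta I$ and $c_1=O(\delta)$, so $c$ can be made arbitrarily small. The rounding argument is unchanged.
\end{rem}

\subsection{Evaluation of the Constants}

For $m=1$, the ratio $m\mu^2/p$ equals one. For $m\ge2$ it is continuous and at most $mp(\theta)$, which tends to zero as $\theta\to1$. The maximum is therefore attained.

For $m=2$ and $\theta=\cos\alpha$, the ratio is $4\sin^2\alpha/(\pi\alpha)$, which is largest when $\tan\alpha=2\alpha$. For $m=3$, $\omega_1$ is uniform on $[-1,1]$. The ratio is then $\frac34(1-\theta)(1+\theta)^2$, with maximum $8/9$ at $\theta=1/3$. Setting $\theta=0$ gives $\gamma_m$, which is the constant of \cite[Thm. 2]{BOV}.

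For a standard normal variable $U$, let
\[
\kappa_\infty=\max_{\theta\ge0}\frac{\big(\Ex[|U|\mathbf 1\{|U|>\theta\}]\big)^2}{\mathbf P(|U|>\theta)}=0.80982\ldots,
\]
attained near $\theta=0.612$. This is the fraction of variance retained by the best three-level quantizer of $U$ \cite{Max}. Write a standard Gaussian vector in $\R^m$ as $\rho\omega$, with $\rho$ independent of $\omega$ and $\Ex\rho^2=m$. By the definition of $\kappa_m$ and the Cauchy--Schwarz inequality,
\[
\Ex[|U|\mathbf 1\{|U|>\theta\}]=\Ex[\rho\,\mu(\theta/\rho)]
\le\sqrt{\frac{\kappa_m}{m}}\;\Ex\Big[\rho\sqrt{p(\theta/\rho)}\Big]\le\sqrt{\kappa_m\mathbf P(|U|>\theta)} .
\]
Hence $\kappa_m\ge\kappa_\infty$ for every $m$.

Finally, $\sqrt m\,\omega_1$ converges in distribution to $U$ and has fourth moment at most $3$. For any fixed $B$, the ratio therefore converges to its Gaussian counterpart uniformly over $\sqrt m\,\theta\le B$. For larger thresholds it is at most $3/B^2$, by the Cauchy--Schwarz and Markov inequalities. Thus $\kappa_m\to\kappa_\infty$ and $\gamma_m\to2/\pi$.

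\begin{thebibliography}{99}

\bibitem{MTW} I. R. Manchester, M. M. Tobenkin, and J. Wang, ``Identification of nonlinear systems with stable limit cycles via convex optimization,'' arXiv:1103.5431.

\bibitem{RIE} M. M. Tobenkin, I. R. Manchester, J. Wang, A. Megretski, and R. Tedrake, ``Convex optimization in identification of stable non-linear state space models,'' in {\em Proc. IEEE Conf. Decision and Control}, 2010. Extended version: arXiv:1009.1670.

\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' {\em Arch. Rational Mech. Anal.}, vol. 45, 1972.

\bibitem{MS} I. R. Manchester and J.-J. E. Slotine, ``Transverse contraction criteria for existence, stability, and robustness of a limit cycle,'' {\em Systems \& Control Letters}, vol. 63, 2014.

\bibitem{TMM} M. M. Tobenkin, I. R. Manchester, and A. Megretski, ``Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling,'' {\em IEEE Trans. Automatic Control}, vol. 62, 2017.

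\bibitem{UM} J. Umenberger and I. R. Manchester, ``Specialized interior point algorithm for stable nonlinear system identification,'' {\em IEEE Trans. Automatic Control}, vol. 64, 2019.

\bibitem{Rietz} R. E. Rietz, ``A proof of the Grothendieck inequality,'' {\em Israel J. Math.}, vol. 19, 1974.

\bibitem{Nesterov} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' {\em Optimization Methods and Software}, vol. 9, 1998.

\bibitem{Grothendieck} A. Grothendieck, ``R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques,'' {\em Bol. Soc. Mat. S\~ao Paulo}, vol. 8, 1953.

\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in {\em Proc. ICALP}, 2010. arXiv:0910.5765.

\bibitem{Pataki} G. Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' {\em Math. Oper. Res.}, vol. 23, 1998.

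\bibitem{LV} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to bounded rank positive semidefinite matrix completions,'' {\em Math. Programming}, vol. 145, 2014.

\bibitem{YG} S. You and A. Gattami, ``H infinity analysis revisited,'' arXiv:1412.6160.

\bibitem{Bamieh} B. Bamieh, ``Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: Finite-horizon case,'' arXiv:2401.01422.

\bibitem{HS} A. Hotz and R. E. Skelton, ``Covariance control theory,'' {\em Int. J. Control}, vol. 46, 1987.

\bibitem{FL} U. Feige and M. Langberg, ``The RPR$^2$ rounding technique for semidefinite programs,'' {\em J. Algorithms}, vol. 60, 2006.

\bibitem{Luenberger} D. G. Luenberger, {\em Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Max} J. Max, ``Quantizing for minimum distortion,'' {\em IRE Trans. Information Theory}, vol. 6, 1960.

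\end{thebibliography}

\end{document}
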